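# Recovering PageRank from a Random Partial Crawl

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crawler retrieves each page of a directed graph independently with probability $p$, apart from a known set of pages that it always retrieves. Suppose that every page it might miss has PageRank at most $\delta$. We ask how accurately any algorithm can recover the PageRank vector of the full graph, with reset probability $\epsilon$, in Euclidean norm. If retrieved pages show all of their out-links, the best worst-case error is $\delta^{\gamma+o(1)}$ as $\delta\to0$, where $\gamma=\min\{1/2,\ \log(1-\epsilon)/\log p\}$. There is therefore a sharp transition at $p=(1-\epsilon)^2$. If only links between retrieved pages are seen, the error is still polynomial in $\delta$ for every $p>0$. For $\epsilon\le1/2$ we determine its exponent up to an absolute constant factor, jointly in $p$, $\epsilon$ and the maximum out-degree. The out-degree enters through its square root.

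## 1. INTRODUCTION

Link analysis is almost always run on incomplete data. Ng, Zheng and Jordan [13] tested ranking algorithms by keeping a random 70% of a citation database, in the hope that real authorities could still be recognized from what remained. Their theorems concern much smaller changes. For PageRank they bound the $\ell_1$ change by $2/\epsilon$ times the total score of the altered pages. When those pages carry 30% of the score and $\epsilon=0.2$, this bound and its refinement in [3] are vacuous.

Their experiment raises a question that goes beyond the stability of a given algorithm: *does a random part of the graph determine the authorities of the whole?* Later work has measured how centrality scores drift under sampling [6, 7], analyzed them in random graph models [1], and estimated PageRank when the algorithm may choose which pages to inspect [4]. The closest worst-case theory is that of Klusowski and Wu [10], who estimate the number of components of a chordal graph from a random induced subgraph. We know of no earlier minimax result for PageRank under random page loss.

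In this paper we answer the question for arbitrary directed graphs. The error is governed by the *largest* score of a page that might be missed, even when the missed pages together carry most of the score. We give two algorithms, one for each of two natural kinds of crawl, and lower bounds that apply to all algorithms. For the first kind we find the exact exponent of the error. For the second we find it up to an absolute constant factor.

## 2. AN EXAMPLE

Let $\epsilon=0.2$, and consider two books with no out-links. The first is cited by $8N$ papers. The second is cited by $N$ surveys, each of which is cited by ten papers of its own. There are no other links. For large $N$ the PageRank scores of the books are in the ratio $8:9$.

Now keep both books and a random 70% of the other documents, and rerun PageRank. A direct endorsement needs one document to survive, whereas an indirect one needs two. The ratio converges in probability to $8:6.6$. Repeated trials thus agree with each other and all give the wrong order, so agreement among subsamples does not show that authority has been recovered.

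For PageRank this error can be corrected. For HITS, without an eigengap assumption, it cannot. Let each book be cited by $N$ papers of its own, and let one more paper cite exactly one of them. The HITS authority vector is concentrated on that book, and the crawl misses the deciding paper with probability $1-p$.

## 3. OVERVIEW OF PAGERANK AND PARTIAL CRAWLS

### 3.1 PageRank

Let $G$ be a directed graph on a set $V$ of $n$ pages, with self-links allowed. A surfer starts at a uniformly random page $X_0$ and repeatedly follows a uniformly random out-link. As in [13], from a page with no out-links it jumps to a uniformly random page. Write $\alpha=1-\epsilon$, and let $T$ be independent of the walk, with $\Pr(T=k)=\epsilon\alpha^k$ for $k\ge0$. The PageRank vector $\pi$ is the law of $X_T$. In particular,

$$\Pr\big(v\in\{X_0,\dots,X_T\}\big)\le\sum_{k\ge0}\alpha^k\Pr(X_k=v)=\pi_v/\epsilon. \tag{1}$$

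### 3.2 Partial crawls

Some pages, called *seeds*, are always retrieved. The remaining *ordinary* pages are retrieved independently with probability $p\in(0,1)$. Let $S$ be the set of retrieved pages, and let $\rho=(1-p)/p$.

- An **open crawl** reveals $S$ and all links leaving pages of $S$, as when each paper comes with its full bibliography.
- A **closed crawl** reveals only the induced graph $G[S]$.

Fix $0<\delta\le1/2$ and $d\in\{1,2,\dots,\infty\}$. We consider all graphs and seed sets for which out-degrees are at most $d$ and

$$\pi_v\le\delta\quad\text{for every ordinary page }v.$$

Some such condition is needed, since the links of a missed page of high score cannot be guessed. Every graph meets the score condition if its $\lfloor1/\delta\rfloor$ highest-scoring pages are seeds.

An estimator $\hat\pi$ sees the crawl, the seed set, and $n,p,\epsilon,\delta,d$. We write $R_{\rm open}$ and $R_{\rm closed}$ for

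$$\inf_{\hat\pi}\ \sup\ \mathbb E\,\|\hat\pi-\pi\|_2$$

in the two models, where the supremum is over all such graphs, of any size, and their seed sets. A closed crawl is a function of an open one, so $R_{\rm open}\le R_{\rm closed}$.

We prove the upper bounds for the more general target $\theta=\sum_v\pi_v\phi(v)$, where $\phi(v)$ is a vector of Euclidean norm at most 1 that is visible when $v$ is retrieved. Taking $\phi(v)=e_v$ gives $\pi$. Taking an indicator gives the total score of a site or topic, which is of interest even when there are no seeds.

## 4. ANALYSIS OF RECOVERABILITY

### 4.1 Open crawls

**THEOREM 1.** *Let $0<p<1$, $0<\epsilon<1$ and*

$$\gamma=\min\Big\{\frac12,\ \frac{\log(1-\epsilon)}{\log p}\Big\}.$$

*There are $c,C>0$, depending only on $p$ and $\epsilon$, such that for every $d$ and every $\delta\le1/2$,*

$$c\,\delta^{\gamma}\le R_{\rm open}\le C\,\delta^{\gamma}\log(1/\delta).$$

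*If $p>(1-\epsilon)^2$, the logarithm can be omitted.*

Above the threshold $p=(1-\epsilon)^2$, recovery has the same rate as averaging $1/\delta$ independent observations. Below it no algorithm achieves that rate. With $\epsilon=0.2$ the threshold is 64%, so a 70% crawl lies above it. With $\epsilon=0.15$ the threshold is 72.25%, and the same crawl lies below it.

### 4.2 Closed crawls

In a closed crawl we do not know how many links a page has lost. The cost of this is measured by

$$\kappa=\sqrt d\,\log\Big(1+\frac{\rho}{\sqrt d}\Big).$$

This quantity increases with $d$, from $\log(1/p)$ at $d=1$ to its limit $\rho$ at $d=\infty$.

**THEOREM 2.** *There are absolute constants $a,b>0$ with the following property. Let $0<p<1$, $0<\epsilon\le1/2$, $1\le d\le\infty$ and $\beta=\min\{1,\epsilon/\kappa\}$. Then for every $\delta\le1/2$,*

$$c\,\delta^{\,b\beta}\le R_{\rm closed}\le C\,\delta^{\,a\beta}.$$

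*Here $c,C>0$ depend only on $p$ and $\epsilon$, and are absolute when $p\le0.9$. If $\rho\le\epsilon/14$, then $R_{\rm closed}$ has order $\sqrt\delta$.*

The theorems tell us how much must be crawled. Fix $\epsilon\le1/2$ and a target error $\eta$ below a small absolute constant, and let $\delta\to0$. The smallest adequate $p$ is as follows. (The first row uses the explicit bounds (2) and (6) below.)

| Crawl | Required fraction $p$ |
|---|---|
| Open, any out-degree | $\delta^{\Theta(\epsilon/\log(1/\eta))}$ |
| Closed, fixed out-degree bound $d$ | $\delta^{\Theta(\epsilon/(\sqrt d\,\log(1/\eta)))}$ |
| Closed, unbounded out-degree | $\Theta\big(\log(1/\eta)\,/\,(\epsilon\log(1/\delta))\big)$ |

Our algorithm for open crawls uses only $G[S]$ and the true out-degrees of the retrieved pages. Thus recording one extra integer per page reduces the required fraction from inverse logarithmic in $1/\delta$ to inverse polynomial.

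## 5. TWO NEW ALGORITHMS

### 5.1 Reweighted PageRank

The first algorithm applies Horvitz–Thompson weighting [8] to whole walks. Let $\omega=(X_0,\dots,X_T)$, and let $|\omega|$ be the number of distinct ordinary pages on it. For a horizon $\ell\ge1$, put

$$\hat\theta=\mathbb E_\omega\Big[1\{T<\ell\}\;1\{\omega\subseteq S\}\;p^{-|\omega|}\,\phi(X_T)\Big].$$

An open crawl determines the probability of every walk inside $S$, and hence determines $\hat\theta$. A step to a new ordinary page is weighted by $\alpha/p$ in place of $\alpha$, and this weight may exceed 1. A similar competition between discounting and importance weights arises in off-policy evaluation [9].

**Proof of the upper bound in Theorem 1.** The bias is at most $\Pr(T\ge\ell)=\alpha^\ell$. Let $\omega'$ be an independent walk, and let $I$ be the number of ordinary pages that it shares with $\omega$. For fixed walks, the two weights $1\{\omega\subseteq S\}p^{-|\omega|}$ and $1\{\omega'\subseteq S\}p^{-|\omega'|}$ have covariance $p^{-I}-1$. Hence

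$$\mathbb E\|\hat\theta-\mathbb E\hat\theta\|^2\le\mathbb E\big[p^{-\min(I,\ell)}-1\big]=\sum_{k=1}^{\ell}\rho\,p^{-(k-1)}\Pr(I\ge k).$$

The event $I\ge k$ requires $T\ge k-1$. It also requires $\omega'$ to reach an ordinary page of $\omega$ and then continue for at least $k-1$ steps. By (1) and the memorylessness of the geometric distribution,

$$\Pr(I\ge k)\le\mathbb E\big[(T+1)1\{T\ge k-1\}\big]\,\frac\delta\epsilon\,\alpha^{k-1}
=\Big(k-1+\frac1\epsilon\Big)\frac\delta\epsilon\,\alpha^{2(k-1)}.$$

Therefore

$$\mathbb E\|\hat\theta-\theta\|\le\alpha^\ell+\frac1\epsilon\Big(\rho\,\delta\sum_{k=1}^{\ell}k\,(\alpha^2/p)^{k-1}\Big)^{1/2}. \tag{2}$$

If $p>\alpha^2$ the series converges, and taking $\ell$ large gives $C\sqrt\delta$. Otherwise take $\ell=\lceil\log\delta/\log p\rceil$. Then $\delta p^{-(\ell-1)}\le1$, so (2) is at most $C\ell\alpha^\ell\le C\ell\,\delta^\gamma$. □

### 5.2 Extrapolated PageRank

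For closed crawls we delete still more pages, watch how the scores move, and extrapolate backwards. This follows the simulation-extrapolation principle of Cook and Stefanski [5].

For a set $W$ containing the seeds, define the *surfer on $W$* as follows. It draws $T$, and returns 0 if $T\ge\ell$. Otherwise it starts with a *jump*: it picks one of the $n$ pages uniformly, moves there if that page is in $W$, and returns 0 if it is not. At each of $T$ steps it scans the out-neighbors of its page in a fresh random order and moves to the first one in $W$. If there is none, it jumps. At the end it returns $\phi$ of its page.

Let $F(W)$ be the expected result. It can be computed from $G[W]$ and $n$ by $\ell$ power iterations. For any set $D$ of ordinary pages,

$$\|F(V)-\theta\|\le\alpha^\ell,\qquad\|F(V\setminus D)-F(V)\|\le2|D|\delta/\epsilon. \tag{3}$$

The second inequality is the coupling argument of [13]. The two surfers agree unless the one on $V$ visits $D$, and (1) bounds the probability of that event.

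For $p\le0.9$ the algorithm has three steps, with parameters $h$, $J$ and $c_1,\dots,c_J$.

1. **Scout.** Run the surfer $h$ times, each time on a fresh subset of $S$ that keeps each ordinary page with probability $1/2$. Let $K$ be the set of ordinary pages of $S$ whose membership was tested in some run. Untested pages and pages outside $S$ are not in $K$, so this step needs only $G[S]$ and $n$.
2. **Thin.** For $j=1,\dots,J$, form $S_j$ by keeping the seeds, all of $K$, and each other page of $S$ independently with probability $J/(J+j)$.
3. **Extrapolate.** Return $\hat\theta=\sum_jc_jF(S_j)$.

Scouting is needed in our analysis because a page with little influence in $G$ can gain a great deal when its competitors are deleted. The step is in the spirit of reducing correlations by conditioning [16].

The weights come from Lagrange interpolation in the reciprocal of the retention rate. Let $w_j=(1+j/J)/p$ and

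$$c_j=w_j^{-\ell-1}\,\frac{\Psi(w_j)}{\Psi(1)}\prod_{i\ne j}\frac{w_i-1}{w_i-w_j}. \tag{4}$$

If $\sqrt d\ge1/p$, take $J=\lceil32\ell/p\rceil$ and $\Psi=1$. Otherwise take $m=\lceil4\sqrt d\,\rceil$, $J=60\ell m$ and

$$\Psi(w)=\big[(1+\zeta)(1+\zeta^2)\big]^{20\ell m},\qquad\zeta=(w-3/4)/m. \tag{5}$$

The Appendix chooses $h$ and $\ell$, treats $p>0.9$, and proves the upper bound in Theorem 2. It uses analytic continuation, as in work on lossy population recovery [12, 15]. The factor $\sqrt d$ is related to the approximate degree of the OR function [14], and to quantum speedups for decision trees with few positive answers [11].

## 6. HARD GRAPHS

All of our lower bounds use two seeds $t_+$ and $t_-$, each linking only to itself. Write $\Delta=\pi_{t_+}-\pi_{t_-}$. Any estimate of $\pi$ gives an estimate of $\Delta$ whose error is at most $\sqrt2$ times as large.

A *gadget of length $k$* is a graph on a fixed set of ordinary pages, one of which is its entry. Every page has an out-link, and every link stays in the gadget or goes to a seed. All walks from the entry first reach a seed after exactly $k$ steps, and all reach the same seed $t_\sigma$. We call $\sigma$ the sign of the gadget.

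**LEMMA 3.** *Let $\mu_+$ and $\mu_-$ be distributions on gadgets of length $k$, with the same pages and with out-degrees at most $d$. Suppose that the sign is $\pm$ with probability at least $0.95$ under $\mu_\pm$, and that the laws of the two crawls are within total variation distance $\delta/4$. Then the minimax error for that kind of crawl is at least $\alpha^{k+1}/4$.*

**Proof.** Take $N=\lceil1/\delta\rceil$ independent gadgets, all from $\mu_+$ or all from $\mu_-$. Give each gadget $s$ extra pages linking to its entry. An ordinary page can be reached only from its own gadget and that gadget's extra pages, so its score is at most $1/N\le\delta$.

Put $g=\alpha^{k+1}$. As $s\to\infty$, $\Delta$ tends uniformly to $g$ times the average sign, so $\mathbb E_\pm|\Delta\mp g|\le0.1g+o(1)$. The crawls of the whole graph are within distance $N\delta/4\le1/2$. Hence every estimate satisfies

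$$\mathbb E_+|\hat\Delta-g|+\mathbb E_-|\hat\Delta+g|\ge g.$$

Under one of the two distributions, $\mathbb E|\hat\Delta-\Delta|\ge0.4g-o(1)$. Dividing by $\sqrt2$ gives the claim. □

### 6.1 Open crawls

**Proof of the lower bound in Theorem 1.** Both constructions have out-degree 1.

First let $N=\lceil1/\delta\rceil$ ordinary pages link to independent random seeds. Then $\Delta$ is $\alpha/(N+2)$ times a sum of $N$ random signs, of which $B\sim\mathrm{Bin}(N,1-p)$ are unobserved. Given the crawl, any estimate of this sum has expected error at least $\sqrt{B/2}\ge B/\sqrt{2N}$, by symmetry and Khintchine's inequality. It follows that $R_{\rm open}\ge\alpha(1-p)\sqrt\delta/9$.

Next take $k$ layers of $w$ pages, with the entry in the first layer. Independently, each page links to a uniformly random page of the next layer, and each page of the last layer links to a random seed. Let $\mu_\pm$ be this distribution conditioned on $\sigma=\pm$. The distance between the two crawls equals $\mathbb E\big|\mathbb E[\sigma\mid\text{crawl}]\big|$, computed under the unconditioned distribution.

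The whole walk from the entry is retrieved with probability $p^k$. Otherwise the crawl identifies its first missed page, say in layer $j$. The link of that page is independent of the crawl and of all later layers. So the conditional mean of $\sigma$ is zero if $j=k$. If $j<k$, it equals the conditional mean of $\bar\sigma_{j+1}$, the average sign reached from the pages of layer $j+1$.

Now $\mathbb E\bar\sigma_j^2$ is the probability that walks from two independent uniform pages of layer $j$ meet before reaching a seed, which is at most $k/w$. The distance is therefore at most $p^k+k\sqrt{k/w}$, and this is at most $2p^k$ for large $w$. Lemma 3, with the least $k$ such that $p^k\le\delta/8$, gives

$$R_{\rm open}\ge\frac{\alpha^2}{4}\,(\delta/8)^{\log\alpha/\log p}. \tag{6}$$

Together the two bounds prove the claim. □

### 6.2 Closed crawls

A *switch* of width $x$ and sign $\sigma$ joins two input pages to two output pages. Each input links to $x$ middle pages of its own. These all link to the output on the same side if $\sigma=+1$, and to the opposite output if $\sigma=-1$.

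A *ladder* is a chain of $\ell$ switches, with the outputs of each serving as the inputs of the next. Its entry is the first left input. Its last left and right outputs link to $t_+$ and $t_-$ respectively. A ladder has length $2\ell+1$, and its sign is the product of the signs of its switches.

We randomize the widths so that the evidence for this product cancels. The use of square widths comes from Špalek's dual polynomial for OR [18]. The truncation in Step 2 adapts an idea of Sherstov [17].

**Proof of the lower bound in Theorem 2.** If $\beta=1$, the $\sqrt\delta$ bound above suffices. So let $\beta=\epsilon/\kappa$, and put

$$m=\min\{\sqrt d,\,1/p\},\qquad\kappa'=m\log\frac e{mp}.$$

Checking the two possible values of $m$ shows that $\kappa\le m\log(1/p)$ and $\kappa'\ge\max\{\kappa,m\}$. If $m\le20000$, the result follows from (6), because $\log\alpha/\log p\le2m\beta$. Assume now that $m>20000$.

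The *view* of a switch is $(i,i',\sigma)$, where $i$ and $i'$ count the retrieved middle pages of its two inputs. If $i=i'=0$, the view is instead a blank symbol. Let $\mathcal V$ be the linear map taking a distribution on switches, or ladders, to the distribution of their views. On signed measures it does not increase the total absolute mass $\|\cdot\|_1$.

*Step 1: one switch.* Let $L=\lfloor m/6400\rfloor$, and let $x_j=400j^2\le d$ for $1\le j\le L$. If $P$ is a polynomial of degree at most $L$ with $P(0)=0$, interpolating $P(x)/x$ gives

$$P(1)=\sum_{j=1}^L\lambda_jP(x_j),\qquad\lambda_j=\frac1{x_j}\prod_{i\ne j}\frac{x_i-1}{x_i-x_j}. \tag{7}$$

These coefficients satisfy

$$|\lambda_j|\le\frac1{x_j}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(L!)^2}{x_j\,(L-j)!\,(L+j)!}\le\frac2{x_j}\,e^{-j^2/(2L)}.$$

Set $y_1=1$ and $y_{x_j}=-\lambda_j(1-p)^{2-2x_j}$, with $y_x=0$ for other $x$. Since $(1-p)^{-2x_j}\le e^{4px_j}\le e^{j^2/(4L)}$, we have $\sum_j|y_{x_j}|\le\sum_j2/x_j\le0.01$.

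Define a signed measure on switches by $\nu(x,\sigma)=\sigma y_x/2$. Then $\mathcal V\nu$ vanishes on the blank symbol. Its value at $(i,i',\sigma)$ is

$$\frac\sigma2\sum_xy_x\binom xi\binom x{i'}p^{i+i'}(1-p)^{2x-i-i'}.$$

By (7), applied to $P(x)=\binom xi\binom x{i'}$, this is zero whenever $1\le i+i'\le L$. Consequently

$$\|\mathcal V\nu\|_1\le1.01\Pr\big(\mathrm{Bin}(800L^2,p)>L\big)\le1.01\,(800eLp)^{L+1}\le1.01\,e^{-\kappa'/6400}.$$

*Step 2: a ladder.* Let $\ell\ge2$. Write $\nu=\nu_0+\nu_1$, where $\nu_0$ is the part of width 1. Thus $\|\nu_0\|_1=1$ and $\|\nu_1\|_1\le0.01$.

Expand $\nu_0^{\otimes\ell}=(\nu-\nu_1)^{\otimes\ell}$ into $2^\ell$ terms. Let $\Lambda$ be the sum of the terms with at most $\ell/2$ factors $\nu_1$. Bounding the discarded terms and the retained terms respectively gives

$$\|\Lambda-\nu_0^{\otimes\ell}\|_1\le2^\ell(0.0101)^{\ell/2}\le0.05,\qquad
\|\mathcal V\Lambda\|_1\le2^\ell\|\mathcal V\nu\|_1^{\ell/2}\le e^{-\kappa'\ell/25600}.$$

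The discarded terms vanish on ladders whose widths are all 1. Hence $\Lambda$ agrees with $\nu_0^{\otimes\ell}$ on those ladders, and $1\le\|\Lambda\|_1\le1.05$.

Flipping the sign of one switch negates $\Lambda$, so its positive and negative parts have equal mass. Normalize them to probability distributions $\mu_+$ and $\mu_-$. Under $\mu_\pm$, with probability $1/\|\Lambda\|_1\ge0.95$, all widths are 1 and the sign is $\pm$. The two distributions of views are at total variation distance $\|\mathcal V\Lambda\|_1/\|\Lambda\|_1\le e^{-\kappa'\ell/25600}$.

*Step 3: from views to crawls.* To give all ladders the same page set, assign the middle pages at random from a pool of $w$ named pages. Let the unused pages of the pool link to $t_+$. The closed crawl can be simulated from the views and the number of retrieved unused pages. The widths are bounded, so as $w\to\infty$ this number is within distance $o(1)$ of an independent $\mathrm{Bin}(w,p)$ variable.

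Take $\ell=2+\lfloor25600\log(8/\delta)/\kappa'\rfloor$ and $w$ large. The crawls are then within distance $\delta/4$. Since $\log(1/\alpha)\le2\epsilon$, Lemma 3 gives

$$R_{\rm closed}\ge\alpha^{2\ell+2}/4\ge c\,\delta^{\,b\epsilon/\kappa}$$

for absolute constants $b$ and $c$. □

## 7. SUMMARY

We showed that PageRank can be recovered from any fixed random fraction of a directed graph, with error polynomial in the largest score of a page that might be missed. For open crawls we found the exact exponent, with a transition at $p=(1-\epsilon)^2$. For closed crawls with $\epsilon\le1/2$, the exponent has order $\min\{1,\epsilon/\kappa\}$. The constants in the closed-crawl result are large, and we make no claim about that algorithm's accuracy on collections of practical size. The exact exponent for closed crawls remains open in general.

## Appendix: Proof of the Upper Bound for Closed Crawls

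Once its random choices are fixed, the surfer on $W$ is a decision tree whose queries ask whether an ordinary page is in $W$. It remembers answers, so no page is queried twice. Each branch has at most $\ell$ "yes" answers and at most $\ell(d+1)$ queries, and each output has norm at most 1. These properties survive if some answers are fixed in advance.

**LEMMA 4.** *Let $p\le0.9$ and $\ell\ge1$. For a random tree with the properties above, let $\Phi(z)$ be its expected output when the answers are independently "yes" with probability $z$. The weights (4) satisfy, for an absolute constant $C_1$,*

$$\Big\|\Phi(1)-\sum_jc_j\Phi(1/w_j)\Big\|\le\tfrac12e^{-\ell},\qquad\sum_j|c_j|\le e^{C_1\kappa\ell}.$$

**Proof.** A leaf with $i$ "yes" and $i'$ "no" answers contributes its output times $z^i(1-z)^{i'}$. Thus $\Phi$ is a polynomial, and we may take $z$ complex.

If $r=|1-z|<1$, then $|z|\ge1-r$, and the numbers $(1-r)^ir^{i'}$ sum to 1 over the leaves. Hence $\|\Phi(z)\|\le(|z|/(1-r))^\ell$. For $z=1/w$ with $\operatorname{Re}w\ge3/4$, this gives

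$$\|\Phi(1/w)\|\le\Big(\frac{|w|+|w-1|}{2\operatorname{Re}w-1}\Big)^\ell\le(4|w|)^\ell. \tag{8}$$

For finite $d$ and every $z$, the bound on the number of queries gives

$$\|\Phi(z)\|\le(|z|+|1-z|)^{\ell(d+1)}\le e^{2|z|\ell(d+1)}. \tag{9}$$

Consider the rational function

$$H(w)=\frac{\Psi(w)}{\Psi(1)}\cdot\frac{\Phi(1/w)}{w^{\ell+1}(w-1)}\prod_{j=1}^J\frac{1-w_j}{w-w_j}.$$

Its residues at $1,w_1,\dots,w_J$ sum to $\Phi(1)-\sum_jc_j\Phi(1/w_j)$. Its only other possible pole is 0, and it is $O(|w|^{-2})$ at infinity because $\deg\Psi\le J$. The error is therefore at most $\frac1{2\pi}\int\|H\|\,|dw|$ along a contour separating 0 from the other poles. When $\operatorname{Re}w\le3/4$, each factor of the product has modulus at most $(w_j-1)/(w_j-3/4)\le1-p/8$.

*Case $\sqrt d\ge1/p$.* Integrate along the line $\operatorname{Re}w=3/4$. By (8), the error is at most

$$\frac{4^\ell e^{-pJ/8}}{2\pi}\int_{-\infty}^\infty\frac{dt}{t^2+1/16}\le2\cdot4^\ell e^{-4\ell}.$$

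*Case $\sqrt d<1/p$.* With $m$ and $\zeta$ as in (5), integrate around the triangle with vertices $\zeta=\mathrm i,\,-1,\,-\mathrm i$. We have $\Psi(1)\ge(1+\frac1{4m})^{20\ell m}\ge e^{4\ell}$.

On the vertical side, $\zeta=\mathrm it$ and $|(1+\zeta)(1+\zeta^2)|=(1-t^2)\sqrt{1+t^2}\le1$. As before, this side contributes at most $2\cdot4^\ell e^{-4\ell}$.

On the other two sides, $\zeta=-s\pm\mathrm i(1-s)$ with $0\le s\le1$, and

$$|(1+\zeta)(1+\zeta^2)|=2s(1-s)\sqrt{s^2+(2-s)^2}\le0.9.$$

(Check $s\le1/4$ and $s\ge1/4$ separately.) There $|w|$ and $|w-1|$ are at least $m/2$, so (9) and $d\le m^2/16$ give $\|\Phi(1/w)\|\le e^{\ell m/2}$. Since $0.9^{20\ell m}e^{\ell m/2}\le1$ and the two sides have total length $2\sqrt2\,m$, they contribute at most $e^{-4\ell}$.

In both cases the error is at most $(2\cdot4^\ell+1)e^{-4\ell}\le e^{-\ell}/2$.

For the weights, note that

$$\sum_j\prod_{i\ne j}\frac{w_i-1}{|w_i-w_j|}\le\sum_j\frac{(2J)^{J-1}}{(j-1)!\,(J-j)!}\le(4e)^J.$$

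In the first case $J=O(\ell/p)$ and $\kappa\ge\log(1.1)/p$, which proves the claim. In the second, $|\Psi(w_j)/\Psi(1)|\le(1+2/(pm))^J$ and $J=O(\ell\sqrt d)$. The claim then follows from $\rho/\sqrt d\ge0.1/(p\sqrt d)\ge0.1$. □

The next lemma uses the two-run argument of [2].

**LEMMA 5.** *Let a random decision tree $\tau$, with outputs of norm at most 1, be run on a vector $X$ of independent bits that is independent of $\tau$. Let $q_v$ be the probability that it queries bit $v$, and let $f(X)=\mathbb E_\tau\tau(X)$. Then $\mathbb E\|f-\mathbb Ef\|^2\le2\sum_vq_v^2$.*

**Proof.** Take an independent copy $(\tau',X')$. Let $Y$ equal $X$ on the bits that $\tau$ queries on input $X$, and $X'$ elsewhere. Given both trees, $Y$ has the law of $X$, and $\tau(Y)=\tau(X)$. Also $\tau'(Y)=\tau'(X')$ unless the two original runs query a common bit, which has probability at most $\sum_vq_v^2$. The variance equals $\mathbb E[\langle\tau(Y),\tau'(Y)\rangle-\langle\tau(X),\tau'(X')\rangle]$, so the bound follows. □

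**Proof of the upper bound for $p\le0.9$.** In this range $\kappa\ge\log(1/p)\ge0.1$.

Realize the scouting step by running independent trees $\tau_1,\dots,\tau_h$ on $S\cap U_1,\dots,S\cap U_h$. Each $U_i$ contains the seeds and contains each ordinary page independently with probability $1/2$. Let $Q$ be the set of all queried pages, so that $K=Q\cap S$, and let $D=Q\setminus S$. The algorithm does not see $D$. Let $\mathcal T$ record the trees, the sets $U_i$, and $K$ and $D$.

Scouting inspects the membership bits of $S$ adaptively, and only on $Q$. Given $\mathcal T$, the ordinary pages outside $Q$ therefore still lie in $S$ independently with probability $p$. They lie in $S_j$ independently with probability $1/w_j$. Apply Lemma 4 to the surfer with $K$ fixed present and $D$ fixed absent. This gives

$$\big\|\mathbb E[\hat\theta\mid\mathcal T]-F(V\setminus D)\big\|\le e^{-\ell}/2. \tag{10}$$

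Let $q_v(S)$ be the probability, given $S$, that one scouting run queries $v$. Without conditioning on $S$, each query of a run is answered "yes" with probability $p/2$, and there are at most $\ell$ such answers. Therefore

$$\sum_v\mathbb E\,q_v(S)\le2\ell/p,\qquad\mathbb E|D|\le2h\ell/p. \tag{11}$$

Now consider a node of a tree that is reached by "yes" answers on a set $A$ and "no" answers on a set $B$. Given $S$, a scouting run reaches it with probability $1\{A\subseteq S\}\,2^{-|A|-|B\cap S|}$. Given $S$ and $\mathcal T$, each page of $S$ lies in $S_j$ independently with probability at least $1/2$. So a run on $S_j$ reaches the node with probability at most $1\{A\subseteq S\}\,2^{-|B\cap S|}$. Since $|A|\le\ell$, a fresh surfer on $S_j$ queries $v$ with probability at most $2^\ell q_v(S)$.

Apply Lemma 5 conditionally on $\mathcal T$, and then Jensen's inequality:

$$\begin{aligned}
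\mathbb E\big\|F(S_j)-\mathbb E[F(S_j)\mid\mathcal T]\big\|^2
&\le2\cdot4^\ell\sum_v\mathbb E\big[1\{v\notin Q\}\,q_v(S)^2\big]\\
&=2\cdot4^\ell\sum_v\mathbb E\big[(1-q_v(S))^h\,q_v(S)^2\big]\le\frac{4^{\ell+1}\ell}{ph}.
\end{aligned}$$

The last step uses $x(1-x)^h\le1/h$ and (11).

By the bound on $\sum_j|c_j|$, we can take $h=\lceil e^{C_2\kappa\ell}\rceil$, with $C_2$ absolute, so that $\mathbb E\|\hat\theta-\mathbb E[\hat\theta\mid\mathcal T]\|\le e^{-\ell}/2$. Combining this with (3), (10) and (11) gives, for an absolute $C_3$,

$$\mathbb E\|\hat\theta-\theta\|\le\alpha^\ell+e^{-\ell}+e^{C_3\kappa\ell}\,\delta/\epsilon.$$

Choose $\ell=\lfloor\log(1/\delta)/((C_3+20)\kappa)\rfloor$. If $\epsilon\ell\ge1$, then $1/\epsilon\le e^\ell$, and the right side is at most $3e^{-\epsilon\ell}$. If $\epsilon\ell<1$, returning 0 achieves the same bound. Hence

$$R_{\rm closed}\le9\,\delta^{\,\epsilon/((C_3+20)\kappa)}.\qquad\square$$

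**Proof of the upper bound for $p>0.9$.** Here $0.9\rho\le\kappa\le\rho$, and we can extrapolate exactly. Write $F$ as a multilinear polynomial in the membership bits $x_v$ of the ordinary pages:

$$F(x)=\sum_Ab_A\prod_{v\in A}(1-x_v),\qquad b_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F(V\setminus B).$$

Let $\hat\theta$ be its value at $x_v=1\{v\in S\}/p$. This is a linear combination of values $F(W)$ with $W\subseteq S$, so the closed crawl determines it. The factors $1-x_v$ are independent, with mean 0 and variance $\rho$. Thus $\hat\theta$ has mean $F(V)$ and variance $\sum_{A\ne\emptyset}\rho^{|A|}\|b_A\|^2$.

For $A\neq\emptyset$, subtract $F(V)$ from each term defining $b_A$ and apply (3). This gives

$$\|b_A\|\le|A|\,2^{|A|}\delta/\epsilon\le3^{|A|}\delta/\epsilon.$$

Put $r=3\rho\le1/3$. A leaf with $i$ "yes" and $i'$ "no" answers contributes at most $(1+r)^ir^{i'}$ to $\sum_Ar^{|A|}\|b_A\|$. For a surfer with $T=k$, the sum over leaves is at most $\big(\frac{1+r}{1-r}\big)^{k+1}\le e^{7\rho(k+1)}$. The variance is therefore at most

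$$\frac\delta\epsilon\sum_Ar^{|A|}\|b_A\|\le\frac\delta\epsilon\sum_{k<\ell}\epsilon\,\alpha^ke^{7\rho(k+1)}.$$

If $\rho\le\epsilon/14$, this is at most $5\delta/\epsilon$ for every $\ell$. Taking $\ell$ large gives error $O(\sqrt{\delta/\epsilon})$, and the matching order $\sqrt\delta$ is the first bound of Section 6.1.

Otherwise take $\ell=\lfloor\log(1/\delta)/(14\rho)\rfloor$. The variance is then at most $\sqrt\delta/\epsilon$, and the bias is at most $\alpha^\ell\le e\,\delta^{\epsilon/(14\rho)}$. This completes the proof of Theorem 2. □
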